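# A Sharp Finite Determinacy Theorem for the Order of Convergence of Iterative Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**—For a system of equations, the exponent in the error equation is only a lower bound for the order, because the leading term may annihilate itself after several steps. We measure the order by $\lambda=\lim c_n^{1/n}$, where $c_n$ is the best exponent in a bound for the $n^{\text{th}}$ error in terms of the initial error. Suppose that the error map, in $d$ unknowns, is a polynomial with no terms of degree below $p$, plus an arbitrary remainder $O(|x|^K)$, $K\ge p$. We show that $\min\{\lambda,\lambda_K\}$ does not depend on the remainder, where $\lambda_K\ge p$ solves $(s-p)(1+s+\dots+s^{d-1})=K-p$. This threshold is best possible, and for integer $K\ge4$ it remains so within the trapezoidal variant of Newton's method. For infinitely differentiable iterations, it follows that $c_n^{1/n}\le\lambda\le c_n^{1/(n-d+1)}$ for $n\ge d$, and that "$\lambda\ge s$" is equivalent to finitely many polynomial equations in the Taylor coefficients. For rational iterations with algebraic coefficients that are regular at the root, the order can be computed exactly.

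**Keywords**—Nonlinear systems, Iterative methods, Order of convergence, Computational order of convergence, Finite determinacy.

## 1. INTRODUCTION

Weerakoon and Fernando [1] supported the order of their variant of Newton's method in two ways. They found the first term of its error equation, and they estimated the order from a few iterates by the computational order of convergence (COC), which sometimes exceeded three. Both procedures use finitely many data, whereas the order concerns infinitely many steps. We ask how much such data can prove.

For one unknown, the first nonzero term decides the order [2]. For several unknowns it does not. The cubic map $(x_1,x_2)\mapsto(x_1^2x_2,0)$ sends every point to zero in two steps, and adding $x_1^4$ to its second component gives the order $1+\sqrt5$. It is not evident that terms of arbitrarily high degree, or cancellations after arbitrarily many steps, cannot change a finite order.

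Herzberger's matrix method [3] treats errors that obey monomial inequalities, but does not detect cancellation. The theory of inexact Newton methods [4] identifies the perturbations that preserve a one-step order. Relations between computational and theoretical orders of a sequence are studied in [5,6].

The closest results come from complex dynamics. For dominant holomorphic maps in two variables, Favre and Jonsson [7] proved that $\lambda$ is a quadratic integer and that $\delta\lambda^n\le c_n\le\lambda^n$, with $\delta>0$ depending on the map. See [8,9] for further two-dimensional results. For the global analogue of $\lambda$, the dynamical degree, Dang and Favre [10] proved algebraicity for polynomial maps with a spectral gap, and Xie [11] gave an approximation algorithm.

Our main result, Theorem 4.1, gives the sharp degree beyond which nothing can affect a finite order. It holds in every finite dimension, with no condition on the Jacobian determinant and no regularity of the remainder. It also supplies an optimal constant in place of $\delta$, independent of the coefficients. Thus a smooth iteration is never more than $d-1$ steps behind its order. Finite order conditions and an exact algorithm follow. The idea of the proof is to inject errors deliberately at every step, and to show that a rate of decay which survives them for $d$ steps survives forever.

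## 2. PRELIMINARY RESULTS

Throughout, $|\cdot|$ is the maximum norm and $p\ge1$ is an integer. Near a root $\alpha\in\mathbb R^d$, a method with iterates $z_n$ is described by its error map: $e_{n+1}=\Psi(e_n)$, where $e_n=z_n-\alpha$. We write $\Psi^n$ for the $n^{\text{th}}$ iterate of $\Psi$.

DEFINITION 2.1. Let $\Psi$ be defined near $0$, with $\Psi(x)=O(|x|^p)$. Its *$n$-step order* and its *order* are
$$c_n(\Psi)=\liminf_{x\to0}\frac{\ln|\Psi^n(x)|}{\ln|x|},\qquad \lambda(\Psi)=\lim_{n\to\infty}c_n^{1/n}=\sup_{n\ge1}c_n^{1/n}\in[p,\infty]. \tag{2.1}$$

The limit exists because $c_{m+n}\ge c_mc_n$. If $\Psi$ is $C^\infty$, then $c_n$ is the least degree in the Taylor series of $\Psi^n$, and is infinite when that series vanishes.

If $1<s<\lambda$, then $|\Psi^L(x)|\le|x|^{s^L}$ near $0$ for some $L$. Hence, when $\lambda>1$, every sequence started close to the root has R-order at least $\lambda$, in the sense that $\liminf\big|\ln|e_n|\big|^{1/n}\ge\lambda$.

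DEFINITION 2.2. (See [1].) The COC at step $n$ is
$$\rho_n=\frac{\ln|e_{n+1}|-\ln|e_n|}{\ln|e_n|-\ln|e_{n-1}|}.$$

DEFINITION 2.3. For $s\ge p$, put $S_j=1+s+\dots+s^{j-1}$, with $S_0=0$, and
$$\kappa_j(s)=1+(s-p)S_j=s^j-(p-1)S_j,\qquad \kappa(s)=\kappa_{d-1}(s). \tag{2.2}$$
Then $1=\kappa_0\le\dots\le\kappa_{d-1}\le s^{d-1}$ and $s\kappa_j=\kappa_{j+1}+p-1$. The function $s\kappa(s)=p+(s-p)S_d$ increases strictly from $p$ to $\infty$. For real $K\ge p$, let $\lambda_K\ge p$ be the solution of
$$s\kappa(s)=K. \tag{2.3}$$
For $p=1$, this gives $\lambda_K=K^{1/d}$.

To account for cancellation, we record the size of every polynomial in the error. Let $\operatorname{ord}f$ be the least degree of a term of $f\in\mathbb R[x]=\mathbb R[x_1,\dots,x_d]$.

DEFINITION 2.4. Let $\mathcal V$ be the set of functions $\nu$ on $\mathbb R[x]$, called *valuations*, such that $\nu(0)=\infty$ and
$$\nu(fg)=\nu(f)+\nu(g),\qquad \nu(f+g)\ge\min\{\nu(f),\nu(g)\},\qquad 0\le\nu(f)\le\operatorname{ord}f. \tag{2.4}$$
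Put $\theta(\nu)=\min_i\nu(x_i)$, so that $\nu\ge\theta(\nu)\operatorname{ord}$.

Call $\nu\in\mathcal V$ *weighted* if $\nu(f)$ is the least weight of a monomial of $f\circ\pi$, for a fixed polynomial map $\pi:\mathbb R^M\to\mathbb R^d$ with $\pi(0)=0$ and fixed positive weights of its variables. Call $\nu$ *realizable* if it lies in the closure of the weighted valuations for pointwise convergence.

The set $\mathcal V$ is closed under pointwise limits.

LEMMA 2.5. *Let $\nu$ be realizable, and let $\mathcal F$ be a countable set of nonzero polynomials. There are numbers $r_k\to0^+$ and points $y_k\in\mathbb R^d$ such that $\ln|f(y_k)|/\ln r_k\to\nu(f)$ for every $f\in\mathcal F$.*

PROOF. Choose a weighted $\mu$, with map $\pi$ and weights $w_i$, that is within $1/k$ of $\nu$ on the first $k$ members $f$ of $\mathcal F$. Choose $u\in\mathbb R^M$ at which the parts of least weight of these $f\circ\pi$ do not vanish. Then $f(\pi(r^{w_1}u_1,\dots,r^{w_M}u_M))$ is asymptotic to a nonzero multiple of $r^{\mu(f)}$ as $r\to0^+$. Take $r=r_k$ sufficiently small. ∎

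The next lemma is a graded form of the familiar fact that the dimensions of the successive images of a polynomial map stabilize within $d$ steps.

LEMMA 2.6. *Let $\Phi:\mathbb R^d\to\mathbb R^d$ be polynomial, let $s\ge1$, and let $\nu\in\mathcal V$ satisfy $\nu(g\circ\Phi)\ge s\nu(g)$ for all $g$. If $f\ne0$ and $\nu(f\circ\Phi^d)=s^d\nu(f)$, then $\nu(f\circ\Phi^n)=s^n\nu(f)$ for all $n$.*

PROOF. By (2.4), the graded algebra
$$A=\bigoplus_{\gamma\ge0}\{g:\nu(g)\ge\gamma\}/\{g:\nu(g)>\gamma\}$$
is an integral domain. Write $[g]$ for the class of $g\neq0$ in degree $\nu(g)$. Any $d+1$ nonzero polynomials $g_i$ satisfy a nontrivial polynomial relation, and its terms of least $\nu$-weight give a nontrivial relation among the $[g_i]$. Thus $A$ has transcendence degree at most $d$ over $\mathbb R$.

Sending the class of $g$ in degree $\gamma$ to the class of $g\circ\Phi$ in degree $s\gamma$ defines an algebra endomorphism $\sigma$ of $A$. The kernels $P_j$ of $\sigma^j$ form an increasing chain of prime ideals. Each strict inclusion lowers the transcendence degree of $A/P_j$. Since $P_{j+1}=\sigma^{-1}(P_j)$, the chain is constant after its first equality. Hence $P_n=P_d$ for $n\ge d$.

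Finally, $\nu(f\circ\Phi^n)=s^n\nu(f)$ holds exactly when $[f]\notin P_n$. ∎

## 3. NUMERICAL SCHEMES

### 3.1. The Variant of Newton's Method (VNM) for Systems

For a system $F(z)=0$ with a simple root $\alpha$, the method of [1] reads (see [12])
$$z_{n+1}=z_n-2\,[F'(z_n)+F'(z_n^*)]^{-1}F(z_n),\qquad z_n^*=z_n-F'(z_n)^{-1}F(z_n). \tag{3.1}$$
Let $W_F$ be its error map. We may assume that $\alpha=0$ and $F'(0)=I$.

Let $F$ be $C^4$, and put $C_j=F^{(j)}(0)/j!$. At the point $x$, the mean of the two Jacobians is
$$J=I+C_2(x,\cdot)+\tfrac32C_3(x,x,\cdot)+C_2(C_2(x,x),\cdot)+O(|x|^3).$$
Since $W_F(x)=J^{-1}(Jx-F(x))$, the error equation is
$$W_F(x)=Q(x)+O(|x|^4),\qquad Q(x)=C_2(x,C_2(x,x))+\tfrac12C_3(x,x,x). \tag{3.2}$$

### 3.2. A Scheme with Injected Errors

Let $\Phi$ be a polynomial map with no terms of degree below $p$, and fix a trial order $s\ge p$. We consider the step $x\mapsto\Phi(x)+\xi$, where $\xi=(\xi_1,\dots,\xi_d)$ is a new error. Giving each $\xi_i$ the weight $1$, and dividing all earlier weights by $s$, leads to the operator
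$$T\nu(f)=\min_\beta\Big\{|\beta|+\frac1s\,\nu\big((\partial^\beta f)\circ\Phi\big)\Big\}. \tag{3.3}$$
Here $\beta$ is a multi-index and $|\beta|$ is its length. This operator combines the action of a map on valuations, as in [7], with Berkovich's replacement of a point by a polydisc around it [13].

By Gauss's lemma, if $\nu$ satisfies the first two rules in (2.4), then so does its extension to $\mathbb R[x,\xi]$,
$$\hat\nu\Big(\sum_\beta g_\beta(x)\xi^\beta\Big)=\min_\beta\{\nu(g_\beta)+|\beta|\}.$$
Now $T\nu(f)$ is the value of the extension of $\nu/s$ on $f(\Phi(x)+\xi)$. Taking $|\beta|=\operatorname{ord}f$ with $\partial^\beta f(0)\ne0$ shows that $T\nu\le\operatorname{ord}$. Thus $T$ maps $\mathcal V$ into itself.

By (3.3), $T$ is order preserving and continuous for pointwise convergence, and
$$T(a\nu)\ge a\,T\nu,\qquad 0<a\le1. \tag{3.4}$$
If $\nu$ is weighted with map $\pi$, then $T\nu$ is weighted with map $\Phi(\pi(u))+\xi$. Hence $T$ preserves realizability. So do pointwise limits and multiplication by $a\in(0,1]$.

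If $T\nu=\nu$, then (3.3) also gives
$$\nu(f\circ\Phi)\ge s\nu(f),\qquad \nu(\partial^\beta f)\ge\nu(f)-|\beta|. \tag{3.5}$$

## 4. ANALYSIS OF CONVERGENCE

THEOREM 4.1. *Let $\Phi:\mathbb R^d\to\mathbb R^d$ be a polynomial map with no terms of degree below $p$, and let $K\ge p$ be real. Let $\Psi$ be any map defined near $0$ such that $\Psi(x)=\Phi(x)+O(|x|^K)$. Put $s=\min\{\lambda(\Phi),\lambda_K\}$. Then*
$$\min\{\lambda(\Psi),\lambda_K\}=s,\qquad\text{and}\qquad c_n(\Psi)\ge\frac{s^n}{\kappa(s)}\quad\text{for all }n. \tag{4.1}$$
*If $\lambda(\Phi)<\lambda_K$, there is a sequence of initial errors $e_0\to0$, depending only on $\Phi$, $p$ and $K$, along which*
$$\frac{\ln|\Psi^n(e_0)|}{\ln|e_0|}\to s^n\quad\text{for every }n. \tag{4.2}$$

We need two lemmas on the fixed points of $T$. In both, $\lambda$ and $c_n$ refer to $\Phi$.

LEMMA 4.2. *Suppose that $T\nu=\nu$ and that $\theta=\theta(\nu)$ satisfies $0<\theta<1/\kappa(s)$. Choose $i$ with $\nu(x_i)=\theta$, and put $f_n=x_i\circ\Phi^n$. Then $\nu(f_n)=s^n\theta$ for all $n$, and $\lambda\le s$.*

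PROOF. By (3.5), the components of both $\Phi^j(x)$ and $\Phi^j(x+\xi)$ have $\hat\nu$-value at least $s^j\theta$. Let $\delta_j$ be the least $\hat\nu$-value of a component of $\Phi^j(x+\xi)-\Phi^j(x)$. Then $\delta_0=1$.

Each component of $\Phi(z)-\Phi(y)$ is a linear combination of differences $z_l-y_l$, multiplied by monomials of degree at least $p-1$ in $(y,z)$. Therefore $\delta_{j+1}\ge\delta_j+(p-1)s^j\theta$. For $j\le d-1$, it follows from (2.2) that
$$\delta_j\ge1+(p-1)S_j\theta=s^j\theta+1-\kappa_j\theta>s^j\theta. \tag{4.3}$$

Suppose that $j\le d-1$ and $\nu(f_j)=s^j\theta$. By (3.5) and (4.3), every term with $\beta\ne0$ in (3.3) for $T\nu(f_j)$ is at least
$$|\beta|+\nu(\partial^\beta f_j)\ge\delta_j>\nu(f_j).$$
The minimum is therefore attained at $\beta=0$, which means that $\nu(f_{j+1})=s^{j+1}\theta$. By induction, $\nu(f_d)=s^d\theta$, and Lemma 2.6 extends the equality to all $n$. Finally, $s^n\theta=\nu(f_n)\ge\theta c_n$, so $\lambda\le s$. ∎

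LEMMA 4.3. *Let $s$ be finite, with $p\le s\le\lambda$.*

(i) *$T$ has a realizable fixed point $\nu_*$ with $\theta(\nu_*)\ge1/\kappa(s)$.*

(ii) *If $s=\lambda$, every number in $(0,1/\kappa(s)]$ equals $\theta(\nu)$ for some realizable fixed point $\nu$ of $T$.*

PROOF. (i) Since $T\operatorname{ord}\le\operatorname{ord}$, the sequence $T^N\operatorname{ord}$ decreases to a realizable fixed point $\nu_*$. If $s=p$, then $\theta(T\operatorname{ord})=1$, so $\nu_*=\operatorname{ord}$ and we are done.

Next let $p<s<\lambda$. Choose $L\ge1$ with $c_L\ge s^L$, and put $a=s^{1-L}$. The valuation $T^L(a\operatorname{ord})$ is weighted, with the map $\pi=y_L$ defined by
$$y_0=u,\qquad y_j=\Phi(y_{j-1})+\xi^{(j)},\quad 1\le j\le L.$$
The variables $u$ have weight $as^{-L}$, and the variables $\xi^{(j)}$ have weight $s^{j-L}\ge a$. A monomial of $y_L$ either contains one of the latter variables, or belongs to $\Phi^L(u)$ and has weight at least $as^{-L}c_L\ge a$. Thus $T^L(a\operatorname{ord})\ge a\operatorname{ord}$.

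By monotonicity, $T^{NL}\operatorname{ord}\ge a\operatorname{ord}$ for all $N$, so $\theta(\nu_*)>0$. Since $s<\lambda$, Lemma 4.2 forces $\theta(\nu_*)\ge1/\kappa(s)$.

We have shown that $\theta(T^N\operatorname{ord})\ge1/\kappa(s)$ for every $N$ whenever $p\le s<\lambda$. For fixed $N$, both sides are continuous in $s$. When $\lambda$ is finite, the inequality therefore holds at $s=\lambda$ as well. Letting $N\to\infty$ proves (i).

(ii) For $0<\tau\le1$, (3.4) gives $T(\tau\nu_*)\ge\tau\nu_*$. Hence $T^N(\tau\nu_*)$ increases to a realizable fixed point $\nu_\tau$. Put $h(\tau)=\theta(\nu_\tau)$. Taking $\beta=0$ in (3.3) at each step, we obtain
$$\theta\big(T^N(\tau\nu_*)\big)\le\tau\lambda^{-N}c_N\le\tau.$$
So $h(\tau)\le\tau$, while $h(1)\ge1/\kappa(s)$. For $\tau'\le\tau$, monotonicity and (3.4) give
$$(\tau'/\tau)\,h(\tau)\le h(\tau')\le h(\tau).$$
Thus $h$ is continuous, and it takes all the required values. ∎

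PROOF OF THEOREM 4.1. Write $e_{j+1}=\Psi(e_j)=\Phi(e_j)+\eta_j$, so that $\eta_j=O(|e_j|^K)$. Let $\mathcal F$ be the smallest set of polynomials that contains the coordinates and is closed under partial differentiation and composition with $\Phi$. It is countable.

Consider a sequence of initial errors $e_0\to0$, together with a sequence of numbers $r\to0^+$. For a quantity $y$ depending on $e_0$, put $v(y)=\liminf\ln|y|/\ln r$. Then $v(yy')\ge v(y)+v(y')$ and $v(y+y')\ge\min\{v(y),v(y')\}$.

Suppose that $T\nu=\nu$, that $\theta=\theta(\nu)$ satisfies $K\theta\ge s(1+\varepsilon)$ for some $\varepsilon\ge0$, and that
$$v(f(e_j))\ge s^j\nu(f)\quad\text{for all }f\in\mathcal F. \tag{4.4}$$
Applying (4.4) to the coordinates gives $v(\eta_j)\ge s^{j+1}(1+\varepsilon)$. By Taylor's formula,
$$f(e_{j+1})=\sum_\beta\frac1{\beta!}\,(\partial^\beta f)(\Phi(e_j))\,\eta_j^\beta .$$
By (4.4) and (3.3), the term with index $\beta$ has $v$-value at least
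$$s^j\nu\big((\partial^\beta f)\circ\Phi\big)+|\beta|s^{j+1}(1+\varepsilon)\ge s^{j+1}\big(\nu(f)+\varepsilon|\beta|\big).$$
Hence (4.4) holds for $j+1$, and
$$v\big(f(e_{j+1})-f(\Phi(e_j))\big)\ge s^{j+1}\nu(f)+\varepsilon. \tag{4.5}$$

*Lower bound.* Take any sequence of nonzero $e_0\to0$, with $r=|e_0|$, $\nu=\nu_*$ and $\varepsilon=0$. Since $s\le\lambda_K$, we have $K\ge s\kappa(s)$, and so $K\theta\ge s$. Since $\nu\le\operatorname{ord}$, (4.4) holds for $j=0$, and hence for all $j$. Applied to the coordinates, it gives
$$c_n(\Psi)\ge s^n\theta\ge s^n/\kappa(s).$$
In particular, $\lambda(\Psi)\ge s$. This completes the proof when $\lambda(\Phi)\ge\lambda_K$.

*Upper bound.* Now let $s=\lambda(\Phi)<\lambda_K$, so that $K>s\kappa(s)$. By Lemma 4.3(ii), there is a realizable fixed point $\nu$ with
$$s/K<\theta<1/\kappa(s).$$
We may then take $\varepsilon>0$. By Lemma 2.5, choose the sequences $e_0$ and $r$ so that $|f(e_0)|=r^{\nu(f)+o(1)}$ for all nonzero $f\in\mathcal F$. Then $|e_0|=r^{\theta+o(1)}$, and (4.4) and (4.5) hold for all $j$.

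Let $f_n$ be as in Lemma 4.2. Apply (4.5) to $f=f_{n-j-1}$ for $j=0,\dots,n-1$, and add the differences. The sum telescopes, giving
$$v\big(f_0(e_n)-f_n(e_0)\big)\ge s^n\theta+\varepsilon .$$
Since $|f_n(e_0)|=r^{s^n\theta+o(1)}$, the coordinate $f_0(e_n)$ also has modulus $r^{s^n\theta+o(1)}$. Together with (4.4), this gives $|e_n|=r^{s^n\theta+o(1)}$, which proves (4.2). Therefore $c_n(\Psi)\le s^n$ and $\lambda(\Psi)=s$. ∎

The proof used only the size of the $\eta_j$. Its estimates therefore apply equally to rounding or truncation errors that change from step to step. If $s>1$, every $\rho_n$ tends to $s$ along the initial errors in (4.2).

THEOREM 4.4. *Let $\Psi(x)=O(|x|^p)$ be $C^\infty$ near $0\in\mathbb R^d$, with order $\lambda$.*

(i) *The order is infinite if and only if $c_d=\infty$. If it is finite, then for all $n$,*
$$\lambda^{n-d+1}\le\frac{\lambda^n}{\kappa(\lambda)}\le c_n\le\lambda^n. \tag{4.6}$$
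*In particular,*
$$c_n^{1/n}\le\lambda\le c_n^{1/(n-d+1)},\qquad n\ge d. \tag{4.7}$$

(ii) *For each real $s\ge p$, the condition $\lambda\ge s$ is equivalent to finitely many polynomial equations in the Taylor coefficients of $\Psi$ of degree less than $s\kappa(s)$. These equations have integer coefficients and depend only on $d$, $p$ and $s$.*

(iii) *Let $p\ge2$ and $\lambda<\infty$. For almost every $u\in\mathbb R^d$, each $\rho_n$ has a limit $\rho_n^*$ as $e_0=ru\to0$. With $G=p\,\kappa(\lambda)/(p-1)$,*
$$G^{-1}\lambda^{k}\le\rho^*_{m+1}\cdots\rho^*_{m+k}\le G\lambda^{k},\qquad m\ge0,\ k\ge1.$$

PROOF. Given a finite $s\ge p$, put $K=s\kappa(s)$, so that $\lambda_K=s$. Let $\Phi$ consist of the Taylor terms of $\Psi$ of degree less than $K$. By Theorem 4.1, $\lambda\ge s$ if and only if $\lambda(\Phi)\ge s$, and in that case $c_n\ge s^n/\kappa(s)\ge s^{n-d+1}$.

If $\lambda$ is finite, we take $s=\lambda$. If it is infinite, we obtain $c_d\ge s$ for every $s$. Together with (2.1), this proves (i).

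It also follows that $\lambda(\Phi)\ge s$ if and only if, for every $n$, all coefficients of $\Phi^n$ of degree less than $s^{n-d+1}$ vanish. These coefficients are integer polynomials in the coefficients of $\Phi$. By Hilbert's basis theorem, finitely many of the equations suffice. This proves (ii).

For (iii), let $u$ avoid the zero sets of the leading homogeneous parts of all the $\Psi^n$. This excludes a null set. Then $\ln|\Psi^n(ru)|/\ln r\to c_n$, and the product telescopes:
$$\rho^*_{m+1}\cdots\rho^*_{m+k}=\frac{c_{m+k+1}-c_{m+k}}{c_{m+1}-c_m}.$$
Since $c_{n+1}\ge pc_n$, (4.6) gives $G^{-1}\lambda^{n+1}\le c_{n+1}-c_n\le\lambda^{n+1}$. ∎

The enclosure (4.7) can be made exact.

THEOREM 4.5.

(i) *Let $\Psi$ be $C^\infty$ near $0\in\mathbb R^d$, with $\Psi(0)=0$ and $c_d<\infty$. Then $\lambda(\Psi)$ can be computed exactly, as an algebraic number, from $c_d$ and one further integer $c_N$. The index $N$ is computable from $d$ and $c_d$.*

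(ii) *There is an algorithm that takes a rational map $\Psi$ with real algebraic coefficients, regular and vanishing at $0$, and returns $\lambda(\Psi)$, whether finite or infinite.*

(iii) *If in (ii) $\Psi(x)=O(|x|^2)$ and $\lambda(\Psi)<\infty$, then the number returned is $\lim\big|\ln|e_n|\big|^{1/n}$ for almost every sufficiently small $e_0$.*

PROOF. (i) Put $B=c_d$, so that $\lambda\le B$ by (4.7). Choose $K$ with $\lambda_K>B$. By Theorem 4.1, we may replace $\Psi$ by its Taylor terms of degree less than $K$ without changing $\lambda$. Lemmas 4.2 and 4.3 then give $\nu\in\mathcal V$, with $\theta=\theta(\nu)>0$, and polynomials $f_n$ with $\nu(f_n)=\lambda^n\theta$.

Put $\Lambda=1+B+\dots+B^d$ and $H=\Lambda^d$. The $(H+1)^{d+1}$ products $f_0^{k_0}\cdots f_d^{k_d}$, $0\le k_i\le H$, have values $\theta\sum k_i\lambda^i\le\theta H\Lambda$. Suppose that these values were all distinct. Every nontrivial linear combination of the products would then have value at most $\theta H\Lambda$, and hence would contain a term of degree at most $H\Lambda$. Their truncations to degree $H\Lambda$ would be linearly independent. But these truncations lie in a space of dimension at most
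$$(H\Lambda+1)^d\le\Lambda^d(H+1)^d<(H+1)^{d+1}.$$

So two values coincide, and $\lambda$ is a root of a nonzero integer polynomial of degree at most $d$, with coefficients bounded by $H$ in modulus. The real roots of all such polynomials form a finite computable set. The interval (4.7) has length at most $B\,(B^{(d-1)/(n-d+1)}-1)$. For a computable $n=N$, it therefore contains only one member of that set.

(ii) Compute the rational map $\Psi^d$. If it is zero, return $\infty$. Otherwise, $c_d$ is finite, and we apply (i).

(iii) The lower bound was noted after Definition 2.1. For the upper bound we use plurisubharmonic functions, as in [7]. Replacing $\Psi(x)$ by $\Psi(Mx)/M$ for a suitable positive integer $M$, we may assume that all Taylor coefficients are algebraic integers in a number field of degree $D$. Choose $r<1/2$ such that all conjugates of $\Psi$ are holomorphic, and do not increase the norm, on the complex polydisc $|z|\le2r$.

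Let $a\ne0$ be a coefficient of degree $c_n$ in $\Psi^n$. By Cauchy's estimate, its conjugates have modulus at most $r^{-c_n}$. Their product is a nonzero integer, so $|a|\ge r^{(D-1)c_n}$. Cauchy's estimate now gives
$$\max_{|z|\le r}|\Psi^n(z)|\ge r^{Dc_n}\ge r^{D\lambda^n}.$$
The negative plurisubharmonic functions $u_n=\lambda^{-n}\ln|\Psi^n|$ are therefore bounded in $L^1_{\rm loc}$ on $|z|<2r$ [14, Theorem 3.2.12]. Hence $\sum n^{-2}u_n$ is plurisubharmonic and not identically $-\infty$. It is finite at almost every real point, by Fubini's theorem and the fact that polar subsets of a line have length zero. At such a point, $\big|\ln|e_n|\big|=O(n^2\lambda^n)$. ∎

Neither $\lambda_K$ nor $\kappa$ can be improved.

THEOREM 4.6. *Let $d\ge1$ and $p\ge1$.*

(i) *For every $K>p$, there are $\Phi$ and $\Psi$ as in Theorem 4.1 with $\lambda(\Phi)=\infty$ and $\lambda(\Psi)=\lambda_K$. If $K$ is an integer, $\Psi$ may be taken polynomial.*

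(ii) *For every integer $m>p$, there is a polynomial map $\Psi(x)=O(|x|^p)$ of order $m$ with $c_n/m^n\to1/\kappa(m)$.*

PROOF. Let
$$\Phi(x)=(x_1^{p-1}x_2,\ x_1^{p-1}x_3,\ \dots,\ x_1^{p-1}x_d,\ 0).$$
Then $\Phi^d=0$.

(i) Obtain $\Psi$ by replacing the last component with $|x_1|^K$, or with $x_1^K$ if $K$ is an integer. Put $s=\lambda_K$ and $\gamma(r)=(r^{\kappa_0},\dots,r^{\kappa_{d-1}})$ for $0<r<1$. The identities $s\kappa_j=\kappa_{j+1}+p-1$ and $s\kappa_{d-1}=K$ give $\Psi(\gamma(r))=\gamma(r^s)$. Since $|\gamma(r)|=r$, we have $\lambda(\Psi)\le s$. Theorem 4.1 gives equality.

(ii) Replace the last component with $x_d^m$ instead. The components of $\Psi^n$ are monomials. Their degrees $a_i(n)$ satisfy $a_d(n)=m^n$ and
$$a_i(n+1)=(p-1)a_1(n)+a_{i+1}(n),\qquad i<d.$$
The numbers $m^n\kappa_{i-1}(m)/\kappa(m)$ satisfy the same equations. The largest difference between the two solutions grows by at most a factor $p<m$ per step. Hence $c_n=\min_ia_i(n)\sim m^n/\kappa(m)$. ∎

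We return to the VNM, for which $p=3$.

THEOREM 4.7. *Let $K\ge4$ be an integer, and let $F$ be a system of $d$ equations of class $C^K$ near a simple root $\alpha$.*

(i) *The number $\min\{\lambda(W_F),\lambda_K\}$ depends only on $F'(\alpha),\dots,F^{(K-1)}(\alpha)$.*

(ii) *With $Q$ as in (3.2), the order is exactly three if $Q^d\ne0$. If $Q^d=0$, the order is at least $\lambda_4$.*

(iii) *There are two polynomial systems of $d$ equations with the same derivatives up to order $K-1$ at a common simple root, such that the VNM has order $\lambda_K$ for one and a larger order for the other. Thus (i) and (ii) are sharp.*

PROOF. (i) Let $\tilde F$ be the Taylor polynomial of $F$ of degree $K-1$. Then $F-\tilde F=O(|x|^K)$ and $F'-\tilde F'=O(|x|^{K-1})$. Since $F(x)=O(|x|)$, (3.1) gives $W_F-W_{\tilde F}=O(|x|^K)$. Apply Theorem 4.1, taking for $\Phi$ the Taylor polynomial of degree $K-1$ of the analytic map $W_{\tilde F}$.

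(ii) If $Q^d\ne0$, Lemma 2.6 with $\nu=\operatorname{ord}$ and $s=3$ gives $\lambda(Q)=3$. Otherwise, $\lambda(Q)=\infty$. Apply Theorem 4.1 with $\Phi=Q$ and $K=4$.

(iii) Let $F(x)=x+O(|x|^3)$ be polynomial, and add to it a homogeneous map $P$ of degree $j\ge3$. The Newton point is $O(|x|^3)$ and changes by $O(|x|^j)$, so the Jacobian there changes by $O(|x|^j)$. By (3.1) and Euler's identity, $W_F$ changes by
$$\tfrac12P'(x)x-P(x)+O(|x|^{j+1})=\big(\tfrac j2-1\big)P(x)+O(|x|^{j+1}).$$
Starting from $F(x)=x$, we can therefore prescribe the Taylor terms of $W_F$ of degrees $3,\dots,K$ successively.

Do this for the polynomial maps $\Psi$ and $\Phi$ of Theorem 4.6(i). The two resulting systems agree in degrees below $K$. By Theorem 4.1, with $K+1$ in place of $K$, their orders are $\lambda_K$ and at least $\lambda_{K+1}$, respectively. ∎

Table 1. The threshold $\lambda_K$ for the VNM, to three decimal places.

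| $d$ | $K=4$ | $K=5$ | $K=6$ |
|---|---|---|---|
| 1 | 4 | 5 | 6 |
| 2 | 3.236 | 3.449 | 3.646 |
| 3 | 3.074 | 3.143 | 3.207 |
| 4 | 3.024 | 3.048 | 3.071 |

$d$ – Number of equations

$\lambda_K$ – Every order below this value is determined by the derivatives of $F$ of order less than $K$

$\lambda_4$ – Least order greater than three that occurs for $C^4$ systems

## 5. CONCLUSIONS

Let a smooth iteration in $d$ unknowns have error map $O(|x|^p)$ and finite order $\lambda$. We have shown that no perturbation of size $O(|x|^K)$ can raise or lower the order once
$$K>p+(\lambda-p)(1+\lambda+\dots+\lambda^{d-1}),$$
and that this bound is sharp. Finitely many $n$-step orders enclose $\lambda$ and eventually determine it. In particular, for a polynomial system with rational coefficients, the order of Newton's method or of the VNM at any simple real root can be computed exactly.

For the COC, it is the products of consecutive values that reliably measure the order, in the sense of Theorem 4.4(iii). Single values may keep oscillating. For $\Psi(x)=(x_2^3,x_1^4)$, whose order is $\sqrt{12}$, the numbers $\rho_n^*$ alternate between $9/2$ and $8/3$. We have not determined the long-run pattern of the COC along a fixed sequence of iterates. Also, for general smooth or perturbed maps, our results concern the order (2.1), which bounds the R-order of each sequence from below. Equality for almost every starting point has been proved here only under the hypotheses of Theorem 4.5(iii).
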